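# The optimal number of shifted solves for symmetric generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many solves with shifted matrices $A-\sigma B$ are needed to compute the leftmost eigenvector of an $n\times n$ symmetric/positive-definite pencil to accuracy $\varepsilon$. The spectrum lies in $[-1,1]$, a lower bound $\gamma$ on the leftmost gap is known, and arithmetic is exact. A solve returns solution vectors but no inertia. With two right-hand sides per solve and success probability tending to one, the answer is
$$(1+o(1))\,\frac{\log n\,\log(1/\gamma)}{4\pi^2}+\log_3\log\frac1\varepsilon$$
as $n\to\infty$ and $\gamma\to0$, provided that $\log(1/\gamma)$, $\log\log(1/\varepsilon)$ and the condition number of $B$ are $n^{o(1)}$. The lower bound covers all adaptive randomized algorithms, with unlimited memory and up to $n^{o(1)}$ arbitrary right-hand sides per solve. Its second term shows that the cubic order of the Rayleigh quotient iteration is optimal in this regime, even when inertia is available. A single-vector iteration with positive-definite shifted matrices attains the bound up to a constant factor in the first term.

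**Key words:** generalized eigenvalue problem, extreme eigenvalues, inverse iteration, Rayleigh quotient iteration, global convergence, cubic convergence, oracle complexity, Zolotarev functions

## 1 Introduction

Consider the eigenvalue problem
$$Ax=\lambda Bx,$$
with $A$ and $B$ real symmetric of order $n$ and $B$ positive definite. Let $\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues and $v_1,\dots,v_n$ corresponding $B$-orthonormal eigenvectors. We want to compute $v_1$.

Many methods for this task are built on the step
$$(A-\sigma_tB)\,w=Bx_{t-1},\qquad x_t=w/\|w\|_B. \tag{1}$$
A fixed shift below $\lambda_1$ leads to $v_1$ from almost every start, at a linear rate. The Rayleigh quotient shift gives a cubic rate, but the limit may be any eigenvector [Par80].

Absil, Baker and Gallivan [ABG06] take this conflict as their starting point, and look for a cheap iteration that is both globally and superlinearly convergent. Their truncated-CG trust-region method converges to an eigenspace from every start, and only the leftmost eigenspace is stable. They also observe that its order appears to saturate at three, however accurately the inner systems are solved.

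This raises two questions about all methods based on shifted solves. How many solves does it cost to make sure that the limit is the *leftmost* eigenvector? Can stored subspaces, better shifts or better right-hand sides give an order above three?

The purpose of this paper is to answer both questions for an exact black-box solver. Suppose that the spectrum lies in $[-1,1]$ and that $\lambda_2-\lambda_1\ge\gamma$, with $\gamma$ known. In the regime described in the abstract, and stated precisely in Corollary 4.2, the optimal number of solves is
$$(1+o(1))\,\frac{\log n\,\log(1/\gamma)}{4\pi^2}+\log_3\log\frac1\varepsilon. \tag{2}$$
Logarithms without a base are natural. The first term is the price of global convergence. It is a product because $\lambda_1$ may hide at any of about $\log(1/\gamma)$ scales to the left of the other eigenvalues, and inspecting one scale takes about $\log n$ solves. The second term is the price of accuracy. The two prices add, since a single family of random matrices exacts both.

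An upper bound of the order of the first term is known [GHJ+16]. The new results are the lower bound, for both terms, and an algorithm that matches its leading constant. Earlier lower bounds for general randomized eigenvalue algorithms, such as [SER18, BHSW20], allow only matrix-vector products. Shifted solves need a different argument, because one well-placed shift amplifies an eigenvector by an arbitrarily large factor. We therefore bound how accurately an algorithm can know where to put its next shift.

The model and two algorithms are described in Section 2, and the algorithms are analyzed in Section 3. The lower bound is proved in Section 4. Section 5 relates the results to other methods, and Section 6 concludes.

## 2 The Algorithms

### 2.1 The model

Let $\mathcal P(n,\gamma,\kappa)$ be the set of pencils of order $n$ with $I\preceq B\preceq\kappa I$, spectrum in $[-1,1]$, and $\lambda_2-\lambda_1\ge\gamma$. An *$\varepsilon$-eigenvector* is a vector $x\ne0$ with $\tan\angle(x,v_1)\le\varepsilon$, the angle being taken between lines in the $B$ inner product. Throughout, $0<\varepsilon\le1/e$ and $L=\log(1/\gamma)$.

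An algorithm knows $n,\gamma,\kappa,\varepsilon$. It has access to $A$ through two kinds of queries, in which $Y$ is any real matrix with at most $b$ columns.

- A *solve* returns $(A-\sigma B)^{-1}Y$, or reports that $A-\sigma B$ is singular. A nonreal shift counts as two solves. Every use of a shift is counted.
- A *product* returns $AY$.

A *$(T,N,b)$-algorithm* makes at most $T$ solves and $N$ products. Its queries and its output are arbitrary measurable functions of earlier answers and of its own random choices. Products with $B$, storage and all other computations are free and exact.

### 2.2 A single-vector iteration

Suppose that a number $\eta$ with $|v_1^TBx_0|>\eta$ is known. The normalizing factors in (1) then certify a lower bound on $\lambda_1$, which can serve as the next shift. This is a rational analogue of the probabilistic Lanczos bounds of [DHV00]. Near the solution, Temple's lower bound [Par80] takes over.

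**Algorithm 1 (inverse iteration with certified shifts)**

*Parameters:* $\gamma>0$ and $0<\eta\le1/4$.

*Input:* $x_0$ with $\|x_0\|_B=1$, and $\sigma_1<\lambda_1$.

**for** $t=1,2,\dots$

1. Solve (1). Set $\alpha_t=\|w\|_B$ and $c_t=x_t^TBx_{t-1}$.
2. Set $\rho_t=\sigma_t+c_t/\alpha_t$ and $\omega_t=(1-c_t^2)/\alpha_t^2$. Stop if $\omega_t=0$.
3. Let $\sigma_{t+1}$ be the root $\sigma>\sigma_t$ of $\prod_{j\le t}\alpha_j(\sigma-\sigma_j)=\eta$.
4. If $\rho_t<\sigma_t+\gamma$, replace $\sigma_{t+1}$ by $\max\{\sigma_{t+1},\ \rho_t-\omega_t/(\sigma_t+\gamma-\rho_t)\}$.

**end (for)**

A suitable start is $x_0=g/\|g\|_B$ with $g$ standard Gaussian. On $\mathcal P(n,\gamma,\kappa)$ we have $\|Bv_1\|\ge1$ and $\|g\|_B\le\sqrt\kappa\|g\|$. For $n\ge3$, a coordinate of $g/\|g\|$ has density at most $\sqrt n/2$. Hence
$$|v_1^TBx_0|>\eta:=\delta/\sqrt{n\kappa}\quad\text{with probability at least }1-\delta. \tag{3}$$

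### 2.3 Locating the leftmost eigenvalue at optimal cost

To reach the constant in (2), we locate $\lambda_1$ by a faster procedure and use Algorithm 1 only to finish.

We use the following bound for Zolotarev's third problem [BT17]. For $a<p<p'$ and $k\ge1$, there is a real rational function $F$ of degree $k$, with its poles in $[a,p]$, such that
$$|F|\le1\ \text{ on }[p',\infty),\qquad |F|\ge\frac14\exp\frac{\pi^2k}{\log(16\Gamma)}\ \text{ on }[a,p],\qquad \Gamma=\frac{p'-a}{p'-p}. \tag{4}$$
Write $C=B^{-1}A$. Applying $F(C)$ to a block of vectors takes $k$ solves.

Set
$$\delta=L^{-2},\qquad K=\lfloor\min(L,\log n)^{1/5}\rfloor,\qquad R=2^K,$$
and draw $x_0$ as in (3). We assume $K\ge4$, which holds eventually in our regime. Given an interval $[a,a+w]$ containing $\lambda_1$, put $p_i=a+iw/R$. For $1\le i<R$, let $F_{i,\Lambda}$ be the function (4) for $(a,p_i,p_{i+1})$ with degree
$$\big\lceil \pi^{-2}\log(4\Lambda)\log(16R)\big\rceil. \tag{5}$$
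Then $|F_{i,\Lambda}|\ge\Lambda$ on $[a,p_i]$.

Two tests label an index $i$ as *low* or *high*. Both answer "low" if a singular matrix is met.

- The *full test* takes $F=F_{i,\Lambda}$ with $\Lambda^2=2\kappa\sqrt n/\delta^3$, and two fresh standard Gaussian vectors $g,g'$. It answers "low" if $|(F(C)g)^TB(F(C)g')|>\kappa\sqrt n/\delta$, and "high" otherwise.
- The *cheap test* for a $B$-unit vector $x$ takes $F=F_{i,\Lambda}$ with $\Lambda=2\eta^{-1/K^2}$. It answers "low" if $\|F(C)x\|_B>1$, and "high" otherwise.

By convention, $0$ is high and $R$ is low. With $K$ tests, bisection finds a high index $i$ such that $i+1$ is low. Algorithm 2 uses cheap tests to guess the position of $\lambda_1$, and one full test to check the guess.

**Algorithm 2 (guess, check and finish)**

Set $[a,a+w]=[-1,1]$ and $k=\lceil\log_2(1/\eta)\rceil$.

**while** $w>\gamma/8$

1. Let $x$ be the $B$-normalization of $(C-(a-w)I)^{-k}x_0$.
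2. Bisect with cheap tests for $x$, obtaining $i$.
3. If $i\le7$, the new interval is $[p_0,p_9]$. Otherwise apply the full test to $i-7$.
   - If the answer is "high", the new interval is $[p_{i-7},p_{i+2}]$.
   - If the answer is "low", call this pass a *miss*. Bisect with full tests, obtaining $j$. The new interval is $[p_j,p_{j+2}]$.

**end (while)**

Run Algorithm 1 from $x_0$ with $\sigma_1=a-\gamma/8$.

## 3 Convergence analysis

**Theorem 3.1** *Let $\lambda_2-\lambda_1\ge\gamma$, $|v_1^TBx_0|>\eta$ and $0<\lambda_1-\sigma_1\le D$, where $D\ge\gamma/4$.*

*(i) The shifts of Algorithm 1 increase and stay below $\lambda_1$.*

*(ii) Algorithm 1 finds an $\varepsilon$-eigenvector within*
$$\lceil\log_2(1/\eta)\rceil\,\lceil\log_2(8D/\gamma)\rceil+\lceil\log_3\log(1/\varepsilon)\rceil$$
*solves, each with one right-hand side.*

*Proof.* (i) Put $d_t=\lambda_1-\sigma_t$, and suppose that $d_1>\dots>d_t>0$. From (1),
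$$1\ge|v_1^TBx_t|=\frac{|v_1^TBx_0|}{\prod_{j\le t}\alpha_jd_j}.$$
Thus $\prod_{j\le t}\alpha_j(\lambda_1-\sigma_j)>\eta$, and the root in step 3 lies below $\lambda_1$.

Let $m_i=(v_i^TBx_t)^2$. Since $(C-\sigma_tI)x_t=x_{t-1}/\alpha_t$, the numbers $\rho_t$ and $\omega_t$ are the mean and variance of the $\lambda_i$ under the weights $m_i$. As $m_1>0$, we have $\omega_t=0$ exactly when $x_t=\pm v_1$. Put $\beta=\sigma_t+\gamma<\lambda_2$. If $\rho_t<\beta$, then
$$\lambda_1-\Big(\rho_t-\frac{\omega_t}{\beta-\rho_t}\Big)=\frac{\sum_{i\ge2}m_i(\lambda_i-\lambda_1)(\lambda_i-\beta)}{\beta-\rho_t}. \tag{6}$$
This is positive unless the algorithm has stopped. Hence $d_t>d_{t+1}>0$.

(ii) Let $k=\lceil\log_2(1/\eta)\rceil\ge2$. Steps 3 and 4, together with $\alpha_j\le1/d_j$, give
$$\prod_{j\le t}(1-d_{t+1}/d_j)\ge\eta\ge2^{-k}.$$
If $d_{t+1}>d_{t+1-k}/2$, the last $k$ factors would be below $1/2$, which is impossible. So $d_t$ is halved every $k$ steps, and $d_t\le\gamma/4$ for $t\ge t_0:=1+k\lceil\log_2(4D/\gamma)\rceil$.

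Put $\tau_t=\tan\angle(x_t,v_1)$ and $e_t=\tau_{t-1}d_t/\gamma$. By (1), $\tau_t\le\min(\tau_{t-1},e_t)$. Since $\tau_0\le2^k$, we have $e_{t_1}\le4^{-k}2^k\le1/4$ at
$$t_1=t_0+k-1=k\lceil\log_2(8D/\gamma)\rceil.$$
Suppose that $t\ge t_1$ and $e_t\le1/4$. Again by (1),
$$\sum_{i\ge2}m_i(\lambda_i-\sigma_t)^2\le d_t^2\tau_{t-1}^2=\gamma^2e_t^2.$$
Hence $\rho_t-\lambda_1\le\gamma e_t^2$ and $\beta-\rho_t\ge\gamma/2$. Now (6) gives $d_{t+1}\le2\gamma e_t^2$, so $e_{t+1}\le2e_t^3$. By induction,
$$\tau_{t_1+i}\le e_{t_1+i}\le(\sqrt2/4)^{3^i}\le\exp(-3^i).\qquad\square$$

On $\mathcal P(n,\gamma,\kappa)$ one may take $\sigma_1=-2$ and $D=3$. With (3), the cost is $O(\log(n\kappa/\delta)\log(1/\gamma))+\log_3\log(1/\varepsilon)$ for $\gamma\le1/2$.

**Theorem 3.2** *Let $n\to\infty$ and $\gamma\to0$ with $\kappa,L\le n^{o(1)}$. Uniformly over $\mathcal P(n,\gamma,\kappa)$ and $\varepsilon$, with probability $1-o(1)$, Algorithm 2 finds an $\varepsilon$-eigenvector within the number of solves (2). It uses at most two right-hand sides per solve and no products with $A$.*

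*Proof. The tests.* Let $V=[v_1,\dots,v_n]$. The full test computes $g^THg'$, where
$$H=BV\operatorname{diag}(F(\lambda_j)^2)V^TB$$
and $B^{1/2}V$ is orthogonal. If $\lambda_1\ge p_{i+1}$, then $\mathbb E(g^THg')^2=\|H\|_F^2\le\kappa^2n$. The answer "low" then has probability at most $\delta^2$.

If $\lambda_1\le p_i$, then either a singular matrix is met or $\|H\|_2\ge\Lambda^2$. A standard Gaussian variable has modulus below $\delta$ with probability at most $\delta$. Applying this twice gives
$$|g^THg'|\ge\delta\|Hg'\|\ge\delta^2\|H\|_2\ge2\kappa\sqrt n/\delta$$
with probability at least $1-2\delta$.

Thus, except with probability $2\delta$, "low" implies $\lambda_1<p_{i+1}$ and "high" implies $\lambda_1>p_i$. For the cheap test, "low" always implies $\lambda_1<p_{i+1}$.

Each pass divides $w$ by at least $R/9$. Since $K\to\infty$ and $K=o(L)$, there are at most $(1+o(1))L/\log R$ passes. Each contains at most $K+1$ full tests, so there are $O(L)$ full tests in all. With probability $1-O(1/L)$, all of them are correct and (3) holds. Assume this from now on. Then every interval contains $\lambda_1$.

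*The misses.* Let $\mu_0=\sum_j(v_j^TBx_0)^2\delta_{\lambda_j}$, where $\delta_\lambda$ is the unit mass at $\lambda$, and put
$$\Phi=\mu_0\big((-\infty,a+3w]\big)\in(\eta^2,1].$$
A pass increases $a$ by at most $w$, and the new width is at most $9w/16$. So $a+3w$ decreases and $\Phi$ does not increase.

Consider a miss, so that $\lambda_1<p_{i-6}$. The spectral measure of $x$ is proportional to $h\,d\mu_0$, where $h(\lambda)=(\lambda-a+w)^{-2k}$ is decreasing on $[a,\infty)$. Let $S=\int_{\lambda\le p_i}h\,d\mu_0$. The integral of $h$ over $(p_i,a+3w]$ is at most $h(p_i)\Phi$. The integral beyond $a+3w$ is at most
$$4^{-k}h(\lambda_1)\le\eta^2h(\lambda_1)\le S.$$
The cheap test found $i$ high, so
$$S\le\tfrac14\eta^{2/K^2}\big(2S+h(p_i)\Phi\big).$$
It follows that $\mu_0((-\infty,p_i])\le S/h(p_i)\le\eta^{2/K^2}\Phi$. After the miss, the new value of $a+3w$ is $p_{j+6}$, which is below $p_i$ because $p_j\le\lambda_1<p_{i-6}$. Each miss therefore multiplies $\Phi$ by at most $\eta^{2/K^2}$, and there are at most $K^2$ misses.

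*The cost.* By (5), steps 1 and 2 take $O(\log n+K^2)=O(\log n)$ solves per pass. In a full test $\Lambda=n^{1/4+o(1)}$, so the test takes
$$(1+o(1))\,\frac{\log n\,\log R}{4\pi^2}$$
solves. Summing over the passes gives the first term of (2). The misses add $O(K^4\log n)=o(L\log n)$ solves. By Theorem 3.1 with $D=\gamma/4$, the final iteration takes $O(\log n)+\log_3\log(1/\varepsilon)$ solves. $\square$

Stopping when this budget is spent makes Algorithm 2 an algorithm in the sense of Section 2.1.

## 4 The lower bound

The lower bound already holds for $B=I$.

**Theorem 4.1** *Fix $0<\theta\le1/20$, and let $n$ be sufficiently large in terms of $\theta$. Assume that*
$$T,\ N,\ b,\ L\le n^\theta,\qquad 1\le N\le\tfrac14\gamma^{-1/2}.$$
*Suppose that a $(T,N,b)$-algorithm finds an $\varepsilon$-eigenvector with probability at least $p>17\theta$ for every pencil in $\mathcal P(n,\gamma,1)$.*

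*(i) Then*
$$T\ge\frac{p-17\theta}{4\pi^2}\,\log n\,\log\frac1{4N^2\gamma}+\log_3\log\frac1\varepsilon-\log_3\log n-1.$$

*(ii) If every solve with a real shift also reports the inertia of $A-\sigma B$, then still*
$$T\ge\log_3\log\frac1\varepsilon-\log_3\log n.$$

Letting $\theta$ tend to zero slowly and using Theorem 3.2 gives the main result.

**Corollary 4.2** *Let $n\to\infty$ and $\gamma\to0$. Suppose that $b\ge2$, that $N\le\gamma^{-o(1)}$, and that $b$, $N$, $\kappa$, $\log(1/\gamma)$ and $\log\log(1/\varepsilon)$ are at most $n^{o(1)}$. Then the number of solves (2) is necessary and sufficient to find an $\varepsilon$-eigenvector on $\mathcal P(n,\gamma,\kappa)$ with probability tending to one.*

The rest of this section proves Theorem 4.1. Its notation is independent of Sections 2.2–3. All $O(\cdot)$ and $o(\cdot)$ estimates are uniform once $\theta$ is fixed.

### 4.1 The hard matrices

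Put $M=N+T$ and $d=\lceil M(32+4L)\rceil=O(n^{2\theta})$. The function
$$\psi(\xi)=\min\{\gamma^{-1/2},\ 1/(2\xi),\ \xi^{-2}\}$$
has integral at most $2+L/4$ over $[0,\infty)$. Divide $[0,\infty)$ into $d$ intervals on which $\psi$ has equal integrals, each at most $1/(16M)$. Let $0=\xi_1<\dots<\xi_d$ be their left endpoints, and call the numbers $\zeta_j=\xi_j^2$ *nodes*.

Choose $y$ uniformly from $J=[\log\sqrt\gamma,\ -\log(2N)]$, and write
$$s=e^y,\qquad z=-s^2.$$
The length of $J$ is $|J|=\frac12\log\frac1{4N^2\gamma}\ge\log2$.

Let $Z$ be diagonal of order $n$, with first entry $z$ and with $m=\lfloor(n-1)/d\rfloor$ entries equal to each node. Any leftover entries are zero. Set
$$\hat A=Z(I+Z)^{-1},\qquad A=U^T\hat AU,$$
where $U$ is a Haar orthogonal matrix independent of $y$. Then $\lambda_1\in[-1/3,-\gamma]$ and all other eigenvalues lie in $[0,1)$. Hence $(A,I)\in\mathcal P(n,\gamma,1)$.

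A *factor* is a complex polynomial $q(\zeta)=\alpha\zeta+\beta$ that vanishes at no node, scaled so that $\max(|\alpha|,|\beta|)=1$. Its *radius* is $r=\sqrt{\max(|\beta|,\gamma)}\in[\sqrt\gamma,1]$. Considering the cases $|\alpha|=1$ and $|\beta|=1$, we find
$$|q(\zeta)|\le|\zeta|+r^2,\qquad |q(-s^2)|\ge|s^2-r^2|\quad(y\in J). \tag{7}$$

For factors $q_1,\dots,q_t$ with radii $r_1,\dots,r_t$, define a space of functions of a real variable and an *amplification*:
$$\mathcal F_t=\Big\{\frac{P}{|q_1|^2\cdots|q_t|^2}:\ P\text{ a real polynomial},\ \deg P\le2t\Big\},\qquad a_t(y)=\prod_{i\le t}\frac{(s+r_i)^2}{|q_i(-s^2)|}.$$
The spaces $\mathcal F_t$ increase with $t$. By (7),
$$1\le\frac{(s+r_i)^2}{|q_i(-s^2)|}\le\frac{s+r_i}{|s-r_i|}=\coth\frac{|y-\log r_i|}2. \tag{8}$$
Each function $|q_i(-s^2)|/(s+r_i)^2$ has values in $[0,1]$ and is $4$-Lipschitz in $y$. So $1/a_t$ is $4M$-Lipschitz for $t\le M$.

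**Lemma 4.3** *Let $t\le M$ and $f\in\mathcal F_t$. The function $y\mapsto f(z)/a_t(y)^2$ is bounded by $2\max_j|f(\zeta_j)|$, and is Lipschitz with the same constant.*

*Proof.* The function equals
$$H(s)=\frac{P(-s^2)}{\prod_{i\le t}(s+r_i)^4},$$
which is analytic and bounded in the half-plane $\operatorname{Re}s\ge0$. Let $\|H\|$ be its supremum there. This is also its supremum on the imaginary axis. Cauchy's estimate gives $|sH'(s)|\le\|H\|$ for $s>0$, so it suffices to bound $\|H\|$.

We use Bernstein's inequality for rational functions [LMR95], transferred from the disk to the half-plane. It states that $|H'|\le|\mathcal B'|\,\|H\|$ on the imaginary axis, where $\mathcal B$ is the Blaschke product with the same denominator as $H$. Here $\mathcal B(s)=\prod_i((s-r_i)/(s+r_i))^4$, so for $\xi\ge0$,
$$|H'(\mathrm i\xi)|\le\|H\|\sum_{i\le t}\frac{8r_i}{\xi^2+r_i^2}\le8M\psi(\xi)\|H\|.$$
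Since $|H(-\mathrm i\xi)|=|H(\mathrm i\xi)|$, the choice of the nodes gives
$$\|H\|\le\max_j|H(\mathrm i\xi_j)|+\tfrac12\|H\|.$$
Finally, $|H(\mathrm i\xi_j)|\le|f(\zeta_j)|$ by (7). $\square$

### 4.2 Reduction to a scalar game

Put $\ell=Mb+1=O(n^{2\theta})$ and $\nu=m-\ell+1$. Then $1/\nu=O(n^{2\theta-1})$. Let $X_0\sim\chi^2_\ell$ and $X_1,\dots,X_d\sim\chi^2_\nu$ be independent of each other and of $y$. Write $X=(X_1,\dots,X_d)$ and
$$\mu(f)=X_0f(z)+\sum_{j=1}^dX_jf(\zeta_j).$$

The game starts with $q_1=\dots=q_N=\zeta+1$. Since $s\le1/(2N)$,
$$a_N\le\Big(\frac{2N+1}{2N-1}\Big)^N\le3.$$
For $t=N,\dots,M-1$, the player is told the restriction of $\mu$ to $\mathcal F_t$ and chooses $q_{t+1}$. A *strategy* is a measurable rule for these choices, extended arbitrarily to answers that cannot occur. If some $q_t(z)=0$, the amplification is infinite from then on, and the later answers are immaterial.

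**Lemma 4.4** *Run a $(T,N,b)$-algorithm on the random matrix $A$. After conditioning on data independent of $(y,X_0,X)$, the run can be coupled with a strategy so that its output $x$ satisfies*
$$\tan^2\angle(x,v_1)\ge\frac{\min_{1\le j\le d}X_j}{2X_0\,a_M(y)^2}. \tag{9}$$
*If inertia is reported, the same holds for a player who receives at most one additional bit after each move.*

*Proof.* Condition on the random choices of the algorithm. Solves at the eigenvalues $\zeta_j/(1+\zeta_j)$ have known answers and can be omitted.

We first generate $U$ gradually. Suppose that $U$ has been fixed on the span $\mathcal S$ of all earlier query and answer vectors. Conditionally, it is uniform among the orthogonal extensions of that restriction. If a new query vector has a component orthogonal to $\mathcal S$, the direction of its image is uniform in $(U\mathcal S)^\perp$. We generate this direction by projecting a fresh Gaussian vector $g_i$. The output is treated as one last query vector, so $g_1,\dots,g_\ell$ suffice.

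Similarly, if an answer computed with $\hat A$ has a component orthogonal to $U\mathcal S$, we generate the direction of its preimage in $\mathcal S^\perp$ from an auxiliary Gaussian vector. Condition on all the auxiliary vectors. Everything the algorithm sees is now a function of the inner products among the $g_i$ and the images under $U$ of its vectors. So are the coefficients that express the image of each new query in terms of earlier images and the $g_i$.

A product multiplies by $Z(I+Z)^{-1}$. A solve multiplies by $(I+Z)((1-\sigma)Z-\sigma I)^{-1}$, and the player responds by choosing the factor proportional to $(1-\sigma)\zeta-\sigma$. For a nonreal shift, the player chooses this factor and then its conjugate, which accounts for the real and imaginary parts of the answer. Unused moves are filled with $\zeta+1$. By induction, the image of every vector produced by stage $t$ has the form
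$$\sum_{i\le\ell}h_i(Z)g_i. \tag{10}$$
Here the $h_i$ are real rational functions determined by earlier inner products. Their common denominator is the product of the denominators of the queries made so far, and their numerator degrees do not exceed the number of these factors. Hence the product of any two such functions lies in $\mathcal F_t$.

Let $\omega^T$ be the first row of $[g_1,\dots,g_\ell]$, and let $G_j$ be the block of $m$ rows belonging to $\zeta_j$. Put $X_0=\|\omega\|^2$ and $\hat\omega=\omega/\|\omega\|$. Let $X_j$ be the squared distance from $G_j\hat\omega$ to the subspace $G_j(\hat\omega^\perp)$. Then
$$G_j^TG_j=X_j\hat\omega\hat\omega^T+W_j,\qquad W_j\succeq0,$$
where $W_j$ is the Gram matrix of the projection of $G_j$ onto that subspace. By Gaussian rotational invariance, $X_0,\dots,X_d$ have the stated laws. They are independent of $\hat\omega$, of the $W_j$ and of the leftover rows, on which we now condition.

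All inner products among vectors of the form (10) are then determined by the restriction of $\mu$ to $\mathcal F_t$. So the choices of factors form a strategy.

Let (10) be the image of the output, and put $h=\sum_i\hat\omega_ih_i$. Its squared first coordinate is $X_0h(z)^2$. Its squared norm on block $j$ is at least $X_jh(\zeta_j)^2$. Lemma 4.3 applied to $h^2\in\mathcal F_M$ gives (9).

Finally, all eigenvalues other than $\lambda_1$ are known. Inertia therefore reveals only whether $\lambda_1<\sigma$. $\square$

### 4.3 Growth of the amplification

Let $\mathcal G$ be the event
$$X_0\le n^{3\theta},\qquad \|X-\nu\mathbf 1\|\le n^{3\theta/2}\sqrt\nu. \tag{11}$$
Since $\mathbb EX_0=\ell$ and $\mathbb E\|X-\nu\mathbf 1\|^2=2d\nu$, Markov's inequality gives $\Pr(\mathcal G)=1-o(1)$. On $\mathcal G$ we have $X_j\ge\nu/2$ for $j\ge1$, and (9) implies
$$\tan\angle(x,v_1)\ge n^{1/4}/a_M(y). \tag{12}$$

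Let $\varphi$ be the density of $X$, so that $\partial_j\log\varphi(X)=(\nu-2-X_j)/(2X_j)$. On the ball with twice the radius in (11), the gradient of $\log\varphi$ has norm $O(n^{5\theta/2-1/2})$. Hence, for $X$ in the ball (11),
$$\varphi(X+\Delta)\ge(1-o(1))\,\varphi(X)\quad\text{whenever }\|\Delta\|\le n^{1/2-3\theta}. \tag{13}$$

The next lemma shows that the amplification grows slowly while it is below about $n^{1/4}$, and that one move can at most cube it, up to a polynomial factor.

**Lemma 4.5** *Every strategy has the following properties.*

*(i) For $N\le t\le M$,*
$$\Pr\big(a_t(y)>3n^{1/4-4\theta}\big)\le\frac{2\pi^2(t-N)}{(1-16\theta)\,|J|\log n}+o(1).$$

*(ii) For $N\le t<M$, $\Lambda\ge1$ and $K\ge2$,*
$$\Pr\big(\mathcal G,\ a_t(y)\le\Lambda,\ a_{t+1}(y)>K\Lambda^3\big)\le16n^{5\theta}/K.$$

*Proof.* Fix $t$. We first compute the joint law of the unknowns and the observations.

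By Lemma 4.3, evaluation at the nodes embeds $\mathcal F_t$ in $\mathbb R^d$. Apply Gram–Schmidt along $\mathcal F_N\subset\dots\subset\mathcal F_t$. This gives a basis $f_1,\dots,f_{2t+1}$ whose vectors of node values $e_1,\dots,e_{2t+1}$ are orthonormal. The observations are
$$u_i=\mu(f_i)=e_i^TX+X_0f_i(z),$$
and $f_i,e_i$ depend only on $u_1,\dots,u_{i-1}$. If $f_i$ has a pole at $z$, read $f_i(z)$ as zero. This changes the game only after the amplification has become infinite.

Complete the $e_i$ measurably to an orthonormal basis of $\mathbb R^d$, and set $u_i=e_i^TX$ for $i>2t+1$. Define
$$V=\sum_{i\le d}u_ie_i=X+X_0c(y),\qquad c(y)=\sum_{i\le2t+1}f_i(z)e_i.$$

For fixed $(y,X_0)$, the map $X\mapsto u$ is a bijection of $\mathbb R^d$ that preserves Lebesgue measure. Indeed, $u_1$ is a translate of a fixed orthogonal coordinate, and fixing it leaves a map of the same kind on a hyperplane. The claim follows by Fubini's theorem and induction on the dimension.

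The map $V\mapsto u$ is the same construction with $X_0=0$, so it too is a measure-preserving bijection. Consequently, $V$ alone determines $q_1,\dots,q_{t+1}$ and the functions $a_t(\cdot)$ and $c(\cdot)$. Moreover, $(y,\log X_0,V)$ has the density
$$\frac{\mathbf 1_J(y)}{|J|}\ \varphi_0(\log X_0)\ \varphi\big(V-X_0c(y)\big), \tag{14}$$
where $\varphi_0$ is the density of $\log X_0$. In particular, $a_t(y)$ is almost surely finite.

The vector $c(y)$ represents evaluation at $z$ on the embedded copy of $\mathcal F_t$. With $\bar c=c/a_t^2$, Lemma 4.3 gives
$$\|\bar c(y)\|\le2,\qquad\|\bar c(y)-\bar c(y')\|\le2|y-y'|. \tag{15}$$

(i) Compare (14) with the product density obtained by replacing its last factor by $\varphi(V)$. Under the product law, $y$ is independent of the factors. Since
$$\int_{-\infty}^{\infty}\log\coth\frac{|u|}2\,du=\frac{\pi^2}2,$$
inequality (8) bounds the mean of $\log(a_t/a_N)\ge0$ by $\pi^2(t-N)/(2|J|)$. As $a_N\le3$, Markov's inequality proves (i) for the product law, without the $o(1)$ term.

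Under that law, $(X_0,V)$ satisfies (11) with probability $1-o(1)$. If in addition $a_t\le3n^{1/4-4\theta}$, then (15) gives $\|X_0c(y)\|\le18n^{1/2-5\theta}$. By (13), the density (14) is at least $1-o(1)$ times the product density on this set. This proves (i).

(ii) Replace $\log X_0$ by the variable $\chi=\log X_0+2\log a_t(y)$. For fixed $(y,V)$ this is a translation. Given $(\chi,V)$, the density of $y$ is therefore proportional to
$$\mathbf 1_J(y)\ \varphi_0\big(\chi-2\log a_t(y)\big)\ \varphi\big(V-e^\chi\bar c(y)\big). \tag{16}$$

Call $y_0\in J$ *regular* if $a_t(y_0)\le\Lambda$ and the corresponding pair $(X_0,X)$ satisfies (11). Let $y_0$ be regular, and let $y\in J$ satisfy
$$|y-y_0|\le\varrho:=n^{-5\theta}\Lambda^{-2}.$$
Since $1/a_t$ is $4M$-Lipschitz, $\log a_t$ changes by $O(n^{-4\theta})$ between $y_0$ and $y$. Throughout this range, $(\log\varphi_0)'(\log X_0)=(\ell-X_0)/2=O(n^{3\theta})$. So the second factor of (16) changes by a factor $1+o(1)$.

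By (15), the argument of the third factor moves by at most $2e^\chi\varrho\le2n^{-2\theta}$, so (13) applies. Hence the conditional density at $y$ is at least half its value at $y_0$. The admissible $y$ fill an interval of length at least $\varrho$. The conditional density at every regular point is therefore at most $2/\varrho$.

If $a_t\le\Lambda$ and $a_{t+1}>K\Lambda^3$, then (8) and the inequality $\coth(u/2)\le1+2/u$ give
$$|y-\log r_{t+1}|\le\frac4{K\Lambda^2}.$$
The radius $r_{t+1}$ is determined by $V$. The conditional probability of the event in (ii) is thus at most
$$\frac2\varrho\cdot\frac8{K\Lambda^2}=\frac{16n^{5\theta}}K.\qquad\square$$

### 4.4 Proof of Theorem 4.1

(i) Put
$$T_1=\Big\lfloor\frac{(p-17\theta)\,|J|\log n}{2\pi^2}\Big\rfloor,\qquad\Lambda_0=3n^{1/4-4\theta},\qquad\Lambda_{i+1}=n\Lambda_i^3.$$
Then $\sqrt n\,\Lambda_i=(\sqrt n\,\Lambda_0)^{3^i}\le n^{3^i}$.

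We have $(p-17\theta)/(1-16\theta)\le p-\theta$. By Lemma 4.5(i), the amplification after $\min(T,T_1)$ moves is at most $\Lambda_0$, except with probability $p-\theta+o(1)$. Apply Lemma 4.5(ii) with $K=n$ to each later move. The exceptional probabilities sum to at most $16n^{6\theta-1}=o(1)$. So, with probability greater than $1-p$, the event $\mathcal G$ holds and
$$a_M\le\Lambda_{\max(T-T_1,0)}.$$

This event must intersect the event that the algorithm succeeds. Since $n^{1/4}/\Lambda_0>1$, inequality (12) forces $T>T_1$ and $\varepsilon\ge n^{-3^{T-T_1}}$. Taking logarithms twice proves (i).

(ii) Now put $\Lambda_0=3$ and $\Lambda_{i+1}=2^in\Lambda_i^3$. Then
$$3^{-i}\log\Lambda_i\le\log3+\tfrac14\log2+\tfrac12\log n\le\log n.$$
The first $i+1$ moves depend on at most $i$ additional bits. They therefore agree with the moves of one of at most $2^i$ ordinary strategies, obtained by fixing the bits in advance. Apply Lemma 4.5(ii) to each of these strategies, with $t=N+i$, $\Lambda=\Lambda_i$ and $K=2^in$. A union bound shows that, with probability $1-o(1)$, the event $\mathcal G$ holds and $a_M\le\Lambda_T\le n^{3^T}$. By (12), $\varepsilon\ge n^{-3^T}$. $\square$

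## 5 Links with other methods

### 5.1 Rayleigh quotient iteration, Jacobi–Davidson and trust regions

When the shifted matrix is nonsingular, an exact solution of the Newton equation of [ABG06], or of the Jacobi–Davidson correction equation [SV96], costs one solve and a bounded number of products. Theorem 4.1 covers these methods with any subspace acceleration, as well as rational Krylov methods [Ruh84]. Truncated inner iterations count towards $N$.

Within the hypotheses of the theorem, no such method can guarantee an error below $n^{-3^T}$ after $T$ solves. The saturation at order three observed in [ABG06] thus reflects a limit on the information that shifted solves provide. Some restriction on $T$ relative to $n$ is unavoidable, since $\lceil n/b\rceil$ queries reveal the whole matrix.

Limits on the order of iterations are classical for scalar equations [BWW73, KT74]. Those results do not cover vector-valued answers or adaptively chosen right-hand sides.

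### 5.2 Shift-and-invert methods and rational filters

Szyld [Szy88] gave criteria for switching from inverse iteration to the Rayleigh quotient iteration. The shift-and-invert method of [GHJ+16] moves its shift towards an extreme eigenvalue in $O(\log(1/\gamma))$ rounds of about $\log n$ solves each. Algorithm 1 has the same global order of cost, and Theorem 4.1 shows that this order is optimal.

Zolotarev filters are used in contour-integral eigensolvers [GPTV15]. To make $v_1$ dominate a random vector, a filter needs a contrast of about $n^{1/2}$. The full test needs only about $n^{1/4}$, because it detects $v_1$ through the correlation of two filtered vectors. Bilinear estimates of this kind are familiar from matrix sketching [LNW14].

### 5.3 Inertia

If inertia is reported, bisection locates $\lambda_1$ within $\gamma/8$ in $O(\log(1/\gamma))$ solves. Algorithm 1 then finishes in $O(\log(n\kappa))+\log_3\log(1/\varepsilon)$ solves. The product in (2) becomes a sum, so inertia is provably more informative than solution vectors alone. By Theorem 4.1(ii), it does not improve the order of convergence.

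### 5.4 Lower bounds for matrix-vector products

Hiding an eigenvector in a rotationally invariant matrix is the approach of [SER18]. The gradual generation of $U$ in Lemma 4.4 follows the idea of the reduction to block Krylov methods in [CDL+23], which concerns products only. For products, the attainable amplification is bounded by the growth of polynomials. For solves, that role is played by the density formula (14) and by Lemma 4.5.

## 6 Conclusion and future work

For exact black-box solves and a known gap bound, global convergence to the leftmost eigenvector is compatible with cubic local convergence. In the regime of Corollary 4.2, the optimal cost is given by (2), with sharp leading constants in both terms. A single-vector iteration loses only a constant factor in the first term, so unlimited storage saves no more than that factor in the worst case.

With one right-hand side per solve, the results place the leading constant between $1/(4\pi^2)$ and $1/(2\pi^2)$. The upper value comes from performing the two solves of each full test separately, and the exact constant remains open. The analysis is asymptotic and ignores rounding errors. It also charges for every use of a shift, and does not determine the best tradeoff between new factorizations and repeated solves with an old one.
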